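# A sharp threshold for local optimality in a Lagrange problem governed by a Roesser model with Caputo derivatives

Claude

*Autonomous unpublished manuscript*

We determine how far the maximum principle for a Roesser system with Caputo derivatives of orders $\alpha,\beta\in(0,1]$ can be strengthened by growth conditions on single rows and columns. An optimal control solves a one-dimensional control problem on almost every row and column. Suppose that the data and their state gradients are Lipschitz in the state and the control, and that a given control minimizes the row and column problems with growth of orders $1+\theta_1$ and $1+\theta_2$. We prove that this guarantees local optimality, in the $L^1$ or the Ekeland metric, if and only if $\theta_1\theta_2<\alpha\beta$. On both sides of this threshold we find the best exponent in the lower bound for the increment of the cost. The extremal examples have linear dynamics and a bilinear cost with a continuous coefficient.

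**Key words:** Roesser model, Caputo derivative, variational maximum principle, sufficient optimality conditions, sharp exponents

## 1. Introduction

We study the problem

$$\text{minimize}\quad J(u)=\int_P f^0(x,y,z^1,z^2,u)\,dx\,dy \tag{1}$$

subject to

$${}^C\!D^\alpha_{x+}z^1=f^1(x,y,z^1,z^2,u),\qquad {}^C\!D^\beta_{y+}z^2=f^2(x,y,z^1,z^2,u),\qquad u(x,y)\in M \tag{2}$$

a.e. on $P=[0,1]^2$, and

$$z^1(0,y)=\delta(y),\qquad z^2(x,0)=\gamma(x). \tag{3}$$

Here $z^i\in\mathbb R^{n_i}$, the set $M\subset\mathbb R^m$ and the functions $\delta,\gamma$ are bounded, and $\alpha,\beta\in(0,1]$. Other rectangles reduce to $P$ by scaling. The case $\alpha=\beta=1$ is the continuous form of Roesser's model [7].

Kamocki [5] gave a pointwise maximum principle for (1)–(3) with $\alpha,\beta<1$, without convexity or compactness assumptions. The integer-order case was treated by Idczak [4]. Yusubov and Mahmudov [10] considered a Caputo Roesser problem whose cost is a fractional integral, and their conditions are pointwise as well.

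For hyperbolic equations of integer order, a stronger necessary condition is known as the *variational maximum principle*. It comes from varying the control on thin strips along characteristics. See Srochko [8] for Goursat–Darboux systems, Terletskii [9] for first-order systems, and [1] for initial and boundary controls. We first carry this idea over to (1)–(3), under the assumptions of [5]: an optimal control solves a one-dimensional problem on almost every row and column. We call this the *line principle*.

Our main question is the converse one. What does optimality on every line imply about the problem on $P$? Suppose that $u_*$ minimizes the row and column problems with growth of orders $1+\theta_1$ and $1+\theta_2$, where $\theta_i=\infty$ means minimality alone. Growth conditions in $L^1$ are customary in bang-bang control; see, for example, [2]. Let $d$ be the $L^1$ or the Ekeland distance from $u$ to $u_*$, and put

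$$\sigma_1=\min\{\theta_1,\alpha\},\quad \sigma_2=\min\{\theta_2,\beta\},\quad 
\Theta=\frac{\theta_1\theta_2}{\max\{\sigma_1,\sigma_2\}},\quad \Lambda=\frac{\alpha\beta}{\sigma_1+\sigma_2}. \tag{4}$$

Under an additional Lipschitz assumption we prove that, for small $d$,

$$J(u)-J(u_*)\ \ge\ \begin{cases} \ \ c\,d^{1+\Theta} & \text{if } \theta_1\theta_2<\alpha\beta,\\ -C\,d^{1+\Lambda} & \text{if } \theta_1\theta_2\ge\alpha\beta.\end{cases}$$

For all values of $\alpha,\beta,\theta_1,\theta_2$ we construct examples showing that the threshold and the exponents cannot be improved. Two special cases deserve mention.

- For $\theta_1=\theta_2=\infty$ it follows that the line principle is equivalent to first-order stationarity. It marks the limit of first-order improvements of the theorem in [5], and it leaves a possible loss of exact order $d^{1+\alpha\beta/(\alpha+\beta)}$.
- For the classical Roesser model, the usual quadratic growth lies exactly on the threshold. It can hold on every row and column at a control which is not locally optimal.

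We know of no earlier result giving this threshold or these exponents, even for $\alpha=\beta=1$. The proof restores the control to $u_*$ alternately on its heaviest rows and columns, at two coupled scales. The procedure resembles vertex deletion by degree in graph theory; compare [6].

Section 2 fixes the notation. The lower bounds are proved in Section 3 and their sharpness in Section 4. Section 5 extends the case $\theta_i=\infty$ to $n$ variables. The Appendix contains a pointwise refinement of the Gronwall lemma of [5].

## 2. Preliminaries

We write $q=(x,y)$ and $z=(z^1,z^2)$. Functions are represented by Borel functions, and pointwise relations hold almost everywhere. A *row* is a set $[0,1]\times\{y\}$ and a *column* is a set $\{x\}\times[0,1]$. Positive constants $c,C$ may change from line to line, but do not depend on the varied control.

The partial Riemann–Liouville integrals are denoted by

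$$(Xw)(x,y)=\frac1{\Gamma(\alpha)}\int_0^x\frac{w(s,y)\,ds}{(x-s)^{1-\alpha}},\qquad 
(Yw)(x,y)=\frac1{\Gamma(\beta)}\int_0^y\frac{w(x,t)\,dt}{(y-t)^{1-\beta}}.$$

Their adjoints $X^*,Y^*$ are the right-sided integrals. All four operators preserve nonnegativity and are bounded on $L^1(P)$ and $L^\infty(P)$. The operators $X,X^*$ commute with $Y,Y^*$ and with multiplication by functions of $y$.

The semigroup property and a comparison of kernels give, on nonnegative functions,

$$X^i\le\frac{\Gamma(\alpha)}{\Gamma(i\alpha)}X,\qquad Y^i\le\frac{\Gamma(\beta)}{\Gamma(i\beta)}Y,\qquad i\ge1. \tag{5}$$

Since the kernel is monotone, $0\le w\le1$ implies

$$(Xw)(x,y)\le\frac1{\Gamma(1+\alpha)}\Big(\int_0^xw(s,y)\,ds\Big)^\alpha. \tag{6}$$

The corresponding bounds for $X^*,Y,Y^*$ will also be referred to as (6).

A state corresponding to a measurable control $u:P\to M$ is a bounded solution $z_u$ of

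$$z^1=\delta+Xf^1(\cdot,z,u),\qquad z^2=\gamma+Yf^2(\cdot,z,u).$$

This is the integral form of (2)–(3).

Let $\rho$ be either the metric $\min\{1,|v-v'|\}$ or the discrete metric on $M$, and set

$$d(u,u')=\int_P\rho(u(q),u'(q))\,dq.$$

The first choice gives a metric equivalent to that of $L^1$. The second gives Ekeland's metric $|\{u\ne u'\}|$, see [3]. A control $u_*$ is *stationary* if for every $\varepsilon>0$ we have $J(u)-J(u_*)\ge-\varepsilon\,d(u,u_*)$ whenever $d(u,u_*)$ is small enough. Every local minimizer is stationary.

## 3. Optimality along rows and columns

We use two assumptions. The first restates the hypotheses of [5] for bounded $M$.

**(A)** The functions $f^0,f^1,f^2$ are measurable in $q$, continuous in $u$ and continuously differentiable in $z$. For $u\in M$, the functions $f^1,f^2$ are uniformly Lipschitz in $z$, and
$$|f^1(q,0,u)|\le\gamma_1(x),\qquad |f^2(q,0,u)|\le\gamma_2(y),$$
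where $\gamma_1,\gamma_2\in L^p(0,1)$ and $p>\max\{1/\alpha,1/\beta\}$. For $u\in M$ and $z$ in any bounded set, $f^0$ has an integrable majorant and $f^0_z$ is bounded.

**(B)** For $z$ in any bounded set, $f^i$ and $f^i_z$, $i=0,1,2$, are Lipschitz in $(z,u)$ with respect to $|z-z'|+\rho(u,u')$, uniformly in $q$.

For the discrete metric, the condition on $u$ in (B) only asks that differences in $u$ be bounded.

Under (A), the states exist, are unique and are uniformly bounded (see the Appendix). Fix a control $u_*$ with state $z_*$, and let

$$H(q,z,v)=\lambda^1(q)f^1(q,z,v)+\lambda^2(q)f^2(q,z,v)-f^0(q,z,v),$$

where $\lambda$ is the bounded solution of the adjoint system

$$\lambda^1=X^*H_{z^1}(\cdot,z_*,u_*),\qquad \lambda^2=Y^*H_{z^2}(\cdot,z_*,u_*).$$

Suppressing the argument $q$, define

$$W(\zeta,v)=H(z_*,u_*)-H(z_*+\zeta,v)+H_z(z_*,u_*)\zeta .$$

The maximum condition of [5] says that $W(0,v)\ge0$ for all $v\in M$.

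Let $\Delta f^i=f^i(z_u,u)-f^i(z_*,u_*)$. The adjoint system gives $\int_P\lambda^i\Delta f^i=\int_PH_{z^i}(z_*,u_*)(z_u^i-z_*^i)$ for $i=1,2$. Hence we have the exact increment formula

$$J(u)-J(u_*)=\int_PW(z_u-z_*,u)\,dq. \tag{7}$$

Now fix a row $y$ and a measurable $v:[0,1]\to M$. On that row, solve

$$\xi=X\big[f^1(z_*^1+\xi,z_*^2,v)-f^1(z_*,u_*)\big] \tag{8}$$

and put

$$R_y(v)=\int_0^1W((\xi,0),v)\,dx.$$

The computation leading to (7) shows that $R_y(v)$ is the cost of $v$ minus the cost of $u_*(\cdot,y)$ in the *row problem*

$$\text{minimize}\int_0^1(f^0-\lambda^2f^2)(x,y,\zeta,z_*^2,v)\,dx,\qquad {}^C\!D^\alpha_{x+}\zeta=f^1(x,y,\zeta,z_*^2,v),\quad\zeta(0)=\delta(y).$$

The column functional $K_x(v)$ is defined symmetrically, with $z^1$ frozen.

**Definition 1.** Let $\theta_1,\theta_2\in(0,\infty]$. The control $u_*$ satisfies $G(\theta_1,\theta_2)$ if there is $c_0>0$ such that, for a.e. $y$, a.e. $x$ and all measurable $v:[0,1]\to M$,

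$$R_y(v)\ge c_0\Big(\int_0^1\rho(v,u_*(\cdot,y))\Big)^{1+\theta_1},\qquad 
K_x(v)\ge c_0\Big(\int_0^1\rho(v,u_*(x,\cdot))\Big)^{1+\theta_2}.$$

If $\theta_i=\infty$, the corresponding right-hand side is read as $0$. The *line principle* is the condition $G(\infty,\infty)$.

We start with necessity, using strip variations in the spirit of [8, 9].

**Proposition 1.** *Under* (A), *every stationary control satisfies the line principle.*

**Proof.** Fix $v$ and suppose that $R_y(v)<0$ on a set of positive measure. Then, for some $N$, the inequalities $R_y(v)\le-1/N$ and $\gamma_2(y)\le N$ hold on a set of positive measure. Take a subset $S$ of it with small measure $t>0$, and let $\chi=1_S(y)$. Put $u=v(x)$ for $y\in S$ and $u=u_*$ elsewhere.

Since $X\gamma_1$ is bounded, the increment $\Delta=z_u-z_*$ satisfies

$$|\Delta^1|\le C(X|\Delta|+\chi),\qquad|\Delta^2|\le CY(|\Delta|+\chi).$$

Lemma 2 of the Appendix, together with (5) and (6), gives

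$$|\Delta|\le C(\chi+Y\chi),\qquad |\Delta^2|\le CY\chi\le Ct^\beta.$$

For $y\in S$, subtracting (8) from the equation for $\Delta^1$ gives $|\Delta^1-\xi|\le CX(|\Delta^1-\xi|+t^\beta)$, so $|\Delta^1-\xi|\le Ct^\beta$. The function $W$ is Lipschitz in $\zeta$ on bounded sets. Therefore these rows contribute at most $-t/N+Ct^{1+\beta}$ to (7).

For $y\notin S$ we have $|\Delta|\le CY\chi\le C_1t^\beta$. Thus $|W(\Delta,u_*)|\le C\omega_tY\chi$, where

$$\omega_t(q)=\sup_{|\zeta|\le C_1t^\beta}|H_z(z_*+\zeta,u_*)-H_z(z_*,u_*)|.$$

The functions $\omega_t$ are uniformly bounded and tend to $0$ a.e. as $t\to0$. Writing $\bar\omega_t(y)=\int_0^1\omega_t\,dx$ and using (6), we get

$$\int_P\omega_tY\chi\,dq=\int_SY^*\bar\omega_t\,dy\le Ct\,\|\omega_t\|_{L^1}^\beta=o(t).$$

Hence $J(u)-J(u_*)\le-t/N+o(t)$, while $d(u,u_*)\le t$. This contradicts stationarity.

It follows that, for a.e. $y$, we have $R_y(v)\ge0$ for all $v$ in a countable $L^1$-dense family. By dominated convergence and Lemma 2, $R_y$ is continuous under a.e. convergence of $v$. So the inequality holds for all $v$. Columns are treated in the same way. ∎

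**Remark 1.** The same argument in one variable, with $u_*(\cdot,y)$ changed to a constant on a small subset of $\{\gamma_1\le N\}$, shows that $R_y\ge0$ implies $W(0,v)\ge0$ a.e. on the row. Thus the line principle contains the maximum principle of [5]. Example 1 shows that it is strictly stronger.

For a control $u$, the *mass* of a row or column is the integral of $\rho(u,u_*)$ along it. To *erase* a set of lines means to replace $u$ by $u_*$ on them. If $u'$ is the resulting control, we call $J(u)-J(u')$ the *gain* and $d(u,u')$ the *erased mass*. The next lemma is our main tool.

**Lemma 1.** *Assume* (A) *and* (B). *There is a constant $C_0$ with the following property. Let $u'$ arise from any control $u$ by erasing the rows $y\in S$, and let*

$$E=J(u)-J(u')-\int_SR_y(u(\cdot,y))\,dy.$$

*Then*

$$|E|\le C_0|S|^\beta\,d(u,u_*). \tag{9}$$

*If all columns of $u$ have mass at most $t$, then also*

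$$|E|\le C_0t^\beta\,d(u,u'). \tag{10}$$

*The same statements hold with rows and columns interchanged and $\beta$ replaced by $\alpha$.*

**Proof.** Consider first any two controls. Let $h$ be their pointwise $\rho$-distance and $\eta$ the difference of their states. Then $|\eta^1|\le CX(|\eta|+h)$ and $|\eta^2|\le CY(|\eta|+h)$. Applying Lemma 2 to $|\eta|+h$, and then (5), we obtain

$$|\eta|\le C(1+Y)(1+X)h,\qquad|\eta^2|\le CY(1+X)h. \tag{11}$$

Put $\Sigma=[0,1]\times S$, $\chi=1_\Sigma$ and

$$w=\rho(u,u_*),\qquad a=(1+X)w,\qquad b=\chi a=(1+X)(\chi w).$$

Let $\Delta=z_u-z_*$, $\Delta'=z_{u'}-z_*$ and $e=\Delta-\Delta'$. Using (11) with $h=w$, $h=(1-\chi)w$ and $h=\chi w$, we find

$$|\Delta|+|\Delta'|\le C(a+Ya),\qquad|\Delta^2|\le CYa,\qquad|e|\le C(b+Yb)\quad\text{on }P,$$

and $|\Delta'|\le CYa$ on $\Sigma$.

On $\Sigma$, let $\xi$ solve (8) with $v=u(\cdot,y)$. There we have

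$$|\xi|\le CX(|\xi|+w),\qquad |\Delta^1-\xi|\le CX(|\Delta^1-\xi|+|\Delta^2|).$$

The one-variable part of Lemma 2 and the bound $(1+X)a\le Ca$ give $|\xi|\le Cb$ and $|\Delta^1-\xi|\le CYa$. Consequently,

$$|e-(\xi,0)|\le|\Delta-(\xi,0)|+|\Delta'|\le CYa\quad\text{on }\Sigma.$$

By (B), the gradient $W_\zeta$ is Lipschitz in $(\zeta,v)$ on bounded sets. Both $W$ and $W_\zeta$ vanish at $(0,u_*)$. Outside $\Sigma$ we have $u=u'$ and $b=0$, so

$$|W(\Delta,u)-W(\Delta',u')|\le C(w+|\Delta|+|\Delta'|)\,|e|\le C(a+Ya)\,Yb.$$

At a point of $\Sigma$, set $\Phi(\zeta)=W(\zeta+e,u)-W(\zeta,u_*)$. Then $\Phi(\Delta')=W(\Delta,u)-W(\Delta',u')$, $\Phi(0)=W(e,u)$ and $|\nabla\Phi|\le C(|e|+w)$. Hence

$$|\Phi(\Delta')-W((\xi,0),u)|\le C(|e|+w)|\Delta'|+C(w+|e|+|\xi|)\,|e-(\xi,0)|\le C(b+Yb)\,Ya.$$

Integrate the last two estimates and use (7) for $u$ and $u'$. With the symmetric operator $T=Y+Y^*+Y^*Y$, we obtain $|E|\le C\int_Pa\,Tb$. Thus

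$$|E|\le C\int_Pw\,(1+X^*)(1+X)\,T(\chi w)=C\int_P\chi w\,(1+X^*)(1+X)\,Tw. \tag{12}$$

By (6), $T(\chi w)\le C|S|^\beta$, which gives (9). If all columns have mass at most $t$, then $Tw\le Ct^\beta$, which gives (10). ∎

We turn to the lower bounds.

**Theorem 1.** *Assume* (A) *and* (B), *and let $u_*$ satisfy $G(\theta_1,\theta_2)$. Write $d=d(u,u_*)$, and let $\Theta,\Lambda$ be given by* (4).

(i) *If $\theta_1\theta_2<\alpha\beta$, then $u_*$ is a strict local minimizer, and $J(u)-J(u_*)\ge c\,d^{1+\Theta}$ for all sufficiently small $d$.*

(ii) *If $\theta_1\theta_2\ge\alpha\beta$, then $J(u)-J(u_*)\ge-C\,d^{1+\Lambda}$ for all controls $u$.*

**Proof.** We may assume $d>0$. Denote by $m$ the mass erased in a given step. Lemma 1 and Definition 1 give three rules, in which a power with infinite exponent is read as $0$.

- **(E1)** If all columns have mass at most $t$, erasing the rows of mass greater than $s$ gains at least $(c_0s^{\theta_1}-C_0t^\beta)m$.
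- **(E2)** If all rows have mass at most $s$, erasing the columns of mass greater than $t$ gains at least $(c_0t^{\theta_2}-C_0s^\alpha)m$.
- **(E3)** Erasing the columns of $u$ of mass greater than $t$ always gains at least $c_0t^{\theta_2}m-C_0(d/t)^\alpha d$.

For (E3), note that the erased columns form a set of measure at most $d/t$. Fix $\varepsilon\in(0,1]$ with $C_0\varepsilon^\beta\le c_0/2$.

(i) Either $\theta_1<\alpha$ or $\theta_2<\beta$. By symmetry, assume the former. Put $\mu=\theta_1/\sigma_2$. Since $\mu\theta_2=\max\{\theta_1,\theta_1\theta_2/\beta\}$, we have

$$\mu\beta\ge\theta_1,\qquad\theta_1\le\mu\theta_2<\alpha,\qquad\Theta=\theta_2\min\{1,\mu\}<\alpha. \tag{13}$$

Let $s_k=2^{-k}s_0$ and $t_k=\varepsilon s_k^\mu$. By (13), we can fix $s_0\in(0,1]$, independently of $u$, so that for all $k\ge0$

$$C_0t_k^\beta\le\tfrac12c_0s_k^{\theta_1},\qquad C_0s_k^\alpha\le\tfrac12c_0t_{k+1}^{\theta_2},\qquad t_{k+1}^{\theta_2}\le s_k^{\theta_1}. \tag{14}$$

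Let $u_0$ arise from $u$ by erasing the columns of mass greater than $t_0$. Suppose that $u_k$ has been defined and that its columns have mass at most $t_k$. Erase its rows of mass greater than $s_k$. In the resulting control, erase the columns of mass greater than $t_{k+1}$, and call the outcome $u_{k+1}$.

Erasing never increases a mass, so the numbers $d_k=d(u_k,u_*)$ are nonincreasing and

$$d_{k+1}\le\min\{s_k,t_{k+1}\}. \tag{15}$$

In particular $d_k\to0$, and $J(u_k)\to J(u_*)$ by (B) and (11). The three rules and (14) yield

$$J(u)-J(u_0)\ge c_0t_0^{\theta_2}(d-d_0)-Cd^{1+\alpha},\qquad 
J(u_k)-J(u_{k+1})\ge\tfrac12c_0t_{k+1}^{\theta_2}(d_k-d_{k+1}).$$

Let $j$ be the least index with $d_j\le d/2$. Summing all these inequalities and dropping the nonnegative terms with $k\ge j$, we get

$$J(u)-J(u_*)\ge\tfrac14c_0t_j^{\theta_2}d-Cd^{1+\alpha}.$$

If $j\ge2$, then (15) gives $d/2<d_{j-1}\le\min\{s_{j-2},t_{j-1}\}$. Hence $t_j\ge c\max\{d^\mu,d\}=c\,d^{\min\{1,\mu\}}$. For $j\le1$ the same bound holds because $d\le1$. Therefore

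$$J(u)-J(u_*)\ge c\,d^{1+\Theta}-Cd^{1+\alpha},$$

and the claim follows from $\Theta<\alpha$.

(ii) Either $\theta_2\ge\beta$ or $\theta_1\ge\alpha$. By symmetry, assume the former, so that $\sigma_2=\beta$. Put

$$s=d^{\beta/(\sigma_1+\beta)},\qquad t=\varepsilon d^{\sigma_1/(\sigma_1+\beta)}.$$

Then $s^\alpha=d^\Lambda$, $t^\beta=\varepsilon^\beta s^{\sigma_1}$ and $d/t=s/\varepsilon$. We pass from $u$ to $u_*$ in three steps.

First, erase the columns of mass greater than $t$. By (E3), the gain is at least $-Cs^\alpha d$.

Second, erase the rows of mass greater than $s$ and apply (E1). If $\theta_1<\alpha$, then $\sigma_1=\theta_1$ and the gain is nonnegative by the choice of $\varepsilon$. Otherwise $\sigma_1=\alpha$ and the gain is at least $-C_0s^\alpha d$.

Third, erase all columns of positive mass. By (E2) with threshold $0$, the gain is at least $-C_0s^\alpha d$.

The three gains add up to $J(u)-J(u_*)$, and $s^\alpha d=d^{1+\Lambda}$. ∎

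Proposition 1 and Theorem 1(ii) with $\theta_1=\theta_2=\infty$ give the following.

**Corollary 1.** *Under* (A) *and* (B), *the following conditions are equivalent:*

(a) *$u_*$ is stationary;*

(b) *$u_*$ satisfies the line principle;*

(c) *$J(u)-J(u_*)\ge-C\,d(u,u_*)^{1+\alpha\beta/(\alpha+\beta)}$ for some $C$ and all $u$.*

## 4. Sharpness and theoretical examples

Consider scalar $z^1,z^2$, the control set $M=[0,1]$, the metric $\rho(v,v')=|v-v'|$, and the data

$$f^1=\Gamma(2+\alpha)u,\qquad f^2=\Gamma(2+\beta)u,\qquad f^0=u\,\big(g(x,y)-z^1-z^2\big),\qquad\delta=\gamma=0. \tag{16}$$

Assumptions (A) and (B) hold for every bounded measurable $g$. All competitors below take only the values $0$ and $1$. The examples therefore also apply to $M=\{0,1\}$ with Ekeland's metric.

For $u_*=0$ we have $z_*=0$, $\lambda=0$, $J(u_*)=0$ and $W(\zeta,v)=v(g-\zeta^1-\zeta^2)$. By (6), the solution of (8) satisfies $\xi(x)\le(1+\alpha)(\int_0^xv)^\alpha$. Thus, with $r=\int_0^1v$,

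$$\int_0^1v\xi\,dx\le r^{1+\alpha},\qquad R_y(v)\ge\int_0^1gv\,dx-r^{1+\alpha}. \tag{17}$$

Equality holds when $v$ is the indicator of an interval. The same is true for columns, with $\beta$ in place of $\alpha$.

**Theorem 2.** *Let $\alpha,\beta\in(0,1]$ and $\theta_1,\theta_2\in(0,\infty]$. There is a function $g$, continuous on $P$ and smooth away from the origin, such that $u_*=0$ satisfies $G(\theta_1,\theta_2)$ in problem* (16), *and there are controls $u_k$ with $0<d_k=d(u_k,u_*)\to0$ such that*

(i) *$J(u_k)-J(u_*)\le d_k^{1+\Theta-o(1)}$ if $\theta_1\theta_2<\alpha\beta$;*

(ii) *$J(u_k)-J(u_*)\le-\frac14d_k^{1+\Lambda}$ if $\theta_1\theta_2\ge\alpha\beta$.*

*Hence in Theorem 1 the exponent $\Theta$ cannot be decreased, the exponent $\Lambda$ cannot be increased, and local optimality can fail whenever $\theta_1\theta_2\ge\alpha\beta$.*

**Proof.** In case (i) we assume, by symmetry, that $\theta_1<\alpha$. In case (ii) we assume that $\theta_2\ge\beta$, and replace $(\theta_1,\theta_2)$ by $(\sigma_1,\alpha\beta/\sigma_1)$. Neither exponent increases, so condition $G$ becomes stronger, while $\Lambda$ is unchanged. Thus in case (ii) we may suppose that $\theta_1\le\alpha$ and $\theta_1\theta_2=\alpha\beta$. In both cases put $\mu=\theta_1/\sigma_2$.

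*Construction.* Let

$$s_k=2^{-k^2},\qquad t_k=s_k^\mu,\qquad l_k=\max\{s_k,t_k\}.$$

We use only indices $k\ge1$ large enough that $l_k\le2^{-k}$. Put $N_k=\lfloor2^{-k}/l_k\rfloor$ in case (i) and $N_k=1$ in case (ii). The rectangles of level $k$ are

$$Q=(\tau,\tau+s_k)\times(\tau,\tau+t_k),\qquad\tau=2^{-k}+jl_k,\quad0\le j<N_k.$$

Each row and each column meets at most one rectangle of the whole family. The rectangles accumulate only at the origin, and $x,y\ge l_k$ on those of level $k$.

Define the convex functions

$$F_1(r)=r^{1+\alpha}+\tfrac12r^{1+\theta_1},\qquad F_2(r)=r^{1+\beta}+\tfrac12r^{1+\theta_2},$$

and put

$$\bar g(x,y)=F_1'(x+y)+F_2'(x+y),\qquad g_k=\max\Big\{\frac{F_1(s_k)}{s_k},\frac{F_2(t_k)}{t_k}\Big\}.$$

By convexity, $\bar g\ge g_k$ on each rectangle $Q$ of level $k$. Set $g=\bar g$ outside the rectangles. On $Q$, set $g=\bar g-\psi_Q(\bar g-g_k)$. Here $\psi_Q\in C_c^\infty(Q)$ takes values in $[0,1]$ and is chosen so that the mean of $g$ over $Q$ is at most $g_k+\frac14s_k^\alpha$.

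Then $g\ge g_k$ on $Q$, and $g$ is smooth away from the origin. It is continuous at the origin, because $0\le g\le\bar g$ and $\bar g(0,0)=0$.

*The growth condition.* Fix a row $y$ and a control $v$ on it, of mass $r$. If the row meets a rectangle, of level $k$ say, let $r'$ be the mass of $v$ inside that rectangle. Then $r'\le s_k\le y$, and this part contributes at least $g_kr'\ge F_1(r')$ to $\int gv\,dx$. If the row meets no rectangle, put $r'=0$.

On the rest of the row, $g\ge F_1'(x+r')$. This lower bound increases with $x$, and $0\le v\le1$. Hence the remaining mass contributes at least

$$\int_0^{r-r'}F_1'(x+r')\,dx=F_1(r)-F_1(r').$$

By (17), $R_y(v)\ge F_1(r)-r^{1+\alpha}=\frac12r^{1+\theta_1}$. The same argument with $F_2$ applies to columns. So $G(\theta_1,\theta_2)$ holds with $c_0=\frac12$.

*The competitors.* Let $u_k$ be the indicator of the union of the rectangles of level $k$. Then $d_k=N_ks_kt_k$. The equality case of (17) gives $\int_Pu_kz^1=d_ks_k^\alpha$ and $\int_Pu_kz^2=d_kt_k^\beta$. Hence

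$$\frac{J(u_k)}{d_k}\le\max\Big\{\tfrac12s_k^{\theta_1}-t_k^\beta,\ \tfrac12t_k^{\theta_2}-s_k^\alpha\Big\}+\tfrac14s_k^\alpha. \tag{18}$$

In case (ii) we have $t_k^\beta=s_k^{\theta_1}\ge s_k^\alpha=t_k^{\theta_2}$, so the right-hand side is at most $-\frac14s_k^\alpha$. Moreover $d_k=s_k^{1+\theta_1/\beta}$, so $s_k^\alpha=d_k^\Lambda$. This proves (ii).

In case (i), the first entry of the maximum is negative if $\sigma_2=\beta$, and at most $\frac12t_k^{\theta_2}$ if $\sigma_2=\theta_2$. By (13), $s_k^\alpha\le t_k^{\theta_2}=\min\{s_k,t_k\}^\Theta$. Also $d_k\ge2^{-k-1}\min\{s_k,t_k\}$. Thus (18) gives

$$J(u_k)\le d_kt_k^{\theta_2}\le2^{(k+1)\Theta}d_k^{1+\Theta}.$$

Since $d_k\le2^{-k^2}$, the factor $2^{(k+1)\Theta}$ is $d_k^{-o(1)}$. This proves (i). ∎

Three explicit examples complement the theorem.

**Example 1** (the pointwise principle does not imply stationarity). Take $g=\frac12$ in (16). Then $W(0,v)=v/2$, so $u_*=0$ satisfies the maximum condition of [5] strictly and uniformly. Nevertheless, the indicator $u$ of $[0,1]\times[0,t]$ has $d=t$ and

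$$J(u)=t\big(\tfrac12-1-t^\beta\big)\le-\tfrac12d.$$

**Example 2** (quadratic growth in the classical model). Let $\alpha=\beta=1$ and $g=\frac52\max\{x,y\}$ in (16). By (17), $R_y(v)\ge\frac54r^2-r^2=\frac14r^2$, and the same holds on columns. But the indicator $u$ of $[0,s]^2$ gives

$$J(u)=\tfrac53s^3-2s^3=-\tfrac13d^{3/2}.$$

**Example 3** (assumption (B) cannot be omitted). Let $\alpha=\beta>\frac12$ and $\nu=\Gamma(\alpha)^{-2}\int_0^1x^{2\alpha-2}dx$. Take $M=[0,1]$, zero boundary data and

$$f^1=x^{-1/2}u,\qquad f^2=y^{-1/2}u,\qquad f^0=6\nu u-(z^1)^2-(z^2)^2.$$

Assumption (A) holds with $1/\alpha<p<2$. For $u_*=0$ we have $\lambda=0$, and Young's inequality gives

$$\|\xi\|_{L^2}^2\le\nu\Big(\int_0^1x^{-1/2}v\,dx\Big)^2\le4\nu r.$$

So $R_y(v)\ge2\nu r$, and likewise on columns. Thus $G(\theta_1,\theta_2)$ holds for all exponents.

Now let $u$ be the indicator of $[0,s]^2$. The functions $(2\sqrt{sx})^{-1}1_{[0,s]}(x)$ form an approximate identity as $s\to0$. Hence $\int_P(z^i)^2=(4\nu+o(1))s^2$ for $i=1,2$, and $J(u)=(-2\nu+o(1))\,d$. The control $u_*$ is not even stationary.

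## 5. Systems in $n$ variables

Let $n\ge2$ and $P=[0,1]^n$, and let $I_i$ be the Riemann–Liouville integral of order $\alpha_i\in(0,1]$ in $x_i$. Consider the cost (1) for the system

$$z^i=\delta^i+I_if^i(\cdot,z,u),\qquad i=1,\dots,n,$$

where $\delta^i$ is bounded and independent of $x_i$. Assume (A) and (B) for $f^0,\dots,f^n$, with $f^i(q,0,u)$ bounded for $i\ge1$. Define $\lambda$, $H$ and $W$ as before.

For a proper subset $D$ of $\{1,\dots,n\}$, a *$D$-slice* is obtained by fixing the variables $x_j$, $j\notin D$. Its functional is defined like $R_y$: freeze $z^j=z^j_*$ for $j\notin D$, solve the other equations on the slice, and integrate $W$ over the slice. For $D=\emptyset$ the functional is $W(0,v)$.

**Theorem 3.** *Under these assumptions, suppose that for every proper subset $D$ the functionals of almost all $D$-slices are nonnegative. Then*

$$J(u)-J(u_*)\ge-C\,d(u,u_*)^{1+\kappa},\qquad\frac1\kappa=\sum_{i=1}^n\frac1{\alpha_i}.$$

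*The exponent $\kappa$ cannot be increased.*

**Proof.** Fix $D$. Group the components with indices in $D$ as $z^1$ and the others as $z^2$, and put

$$X=\prod_{i\in D}(1+I_i)-1,\qquad Y=\prod_{j\notin D}(1+I_j)-1.$$

Let $\chi$ be the indicator of a union of $D$-slices. The operators $X,X^*$ commute with $Y,Y^*$ and with multiplication by $\chi$. By (5), $X^2\le CX$ and $Y^2\le CY$. Lemma 2 gives (11), as well as the Gronwall bound with $1+X$ on a slice. Apart from positivity and boundedness, these are the only properties of $X$ and $Y$ used to derive (12). So (12) holds for erasing $D$-slices.

Each term of $Y$ contains a factor $I_j$ with $j\notin D$. Suppose that, for each such $j$, the function $\chi w$ has integral at most $s_j$ on every line in direction $j$. Then (6) and (12) show that the gain is at least

$$-C\,d\sum_{j\notin D}s_j^{\alpha_j}, \tag{19}$$

where $d=d(u,u_*)$.

Choose $s_j=d^{\kappa/\alpha_j}$ and put $s_D=\prod_{i\in D}s_i$, so that $s_{\{1,\dots,n\}}=d$. Go through the nonempty proper subsets $D$ in order of decreasing size. At each step, erase the $D$-slices of the current control that have mass greater than $s_D$.

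Before this step, all $(D\cup\{j\})$-slices with $j\notin D$ have mass at most $s_Ds_j$, where the cube itself counts as a slice. By Chebyshev's inequality, the erased set meets every line in direction $j$ in measure at most $s_j$. So (19) applies.

After these steps, each line in direction $j$ has mass at most $s_j$. Erase the rest, using (19) with $D=\emptyset$. Each of the $2^n-1$ steps gains at least $-Cd^{1+\kappa}$, which proves the bound.

For sharpness, take $M=\{0,1\}$, $u_*=0$, zero boundary data and

$$f^i=\Gamma(1+\alpha_i)u,\qquad f^0=u\Big(\sum_ix_i^{\alpha_i}-\min_ix_i^{\alpha_i}-\sum_iz^i\Big).$$

Then $\lambda=0$ and $0\le z^i\le x_i^{\alpha_i}$. On a proper slice at least one $z^j$ is frozen at $0$, so its functional is nonnegative. For the indicator $u$ of the box $\prod_i[0,d^{\kappa/\alpha_i}]$, scaling gives

$$J(u)=-\int_Pu\,\min_ix_i^{\alpha_i}\,dq=-c\,d^{1+\kappa}.\qquad∎$$

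## 6. Conclusions

Under the assumptions of [5], the pointwise maximum principle can be strengthened to optimality on almost every row and column. Under the additional Lipschitz assumption (B), this is exactly first-order stationarity. Power growth on rows and columns then guarantees local optimality precisely when $\theta_1\theta_2<\alpha\beta$, and (4) gives the best exponents on both sides of the threshold. For $n\ge3$ we have found the sharp exponent only without growth conditions, and the corresponding threshold is left open.

## Appendix

The Gronwall lemma in [5] bounds the unknown function by means of a bounded operator on $L^1$. We need the following explicit form, which keeps track of the lines on which the bound is large.

**Lemma 2.** *Let $\varphi,h\in L^1([0,1]^n)$ be nonnegative, let $N>0$ and let $D\subset\{1,\dots,n\}$. If $\varphi\le h+N\sum_{i\in D}I_i\varphi$, then*

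$$\varphi\le C\prod_{i\in D}(1+I_i)\,h,$$

*where $C$ depends only on $N$, $n$ and the orders. In particular,*

$$\varphi\le h+N(X+Y)\varphi\ \Longrightarrow\ \varphi\le C(1+X)(1+Y)h,$$
$$\varphi\le h+NX\varphi\ \Longrightarrow\ \varphi\le C(1+X)h$$

*for the operators $X,Y$ of Section 2.*

**Proof.** Put $L=N\sum_{i\in D}I_i$. The operators $I_i$ commute, and the multinomial coefficients in $L^k$ are at most $n^k$. Hence, by (5), on nonnegative functions

$$\sum_{k\ge0}L^k\le\prod_{i\in D}\sum_{k\ge0}(nNI_i)^k\le\prod_{i\in D}\Big(1+\sum_{k\ge1}\frac{(nN)^k\,\Gamma(\alpha_i)}{\Gamma(k\alpha_i)}\,I_i\Big)\le C\prod_{i\in D}(1+I_i).$$

The same majorant shows that $\sum_k\|L^k\|<\infty$ in both $L^1$ and $L^\infty$. Iterating the hypothesis gives $\varphi\le\sum_{k<j}L^kh+L^j\varphi$, and it remains to let $j\to\infty$. ∎

This also justifies the solvability statements in Section 3. By Hölder's inequality, $X\gamma_1$ and $Y\gamma_2$ are bounded. The successive differences of the Picard iterates for the state equation are therefore bounded by $CL^k1$, uniformly in $u$. The iterates converge in $L^\infty$ to a uniformly bounded solution, which is unique by Lemma 2. The same argument applies to (8), uniformly and measurably in $y$, and, after reflecting the variables, to the adjoint system.
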